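# Structural generalization with agreement: Supertagging and matching need linear memory or linear precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Supertagging followed by bipartite matching solves the recursion tests of COGS. We ask how much more recursion this pipeline can handle, even with gold supertags. We consider encoders with $s$ bits of state per word that exchange information only between adjacent positions, such as finite-precision BiLSTMs of any depth. An arc score depends on the positions, words and states at its endpoints. The gold analysis must win by $2^{-p}$ times the largest absolute score. We study sentences of length $n$ in which each verb takes the nearest available noun that agrees with it, and prove that:

1. without a precision limit, no encoder is needed;
2. with three agreement values, parsing all these sentences requires $s+p=\Omega(n)$ for every scoring function, and either $s=O(n)$ or $p=O(n)$ suffices;
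3. with one agreement value, biaffine scores of rank $r$ require $64^s rp=\Omega(n)$, which is tight up to the base of the exponential for $r\ge 6$ and $p$ at least a large constant times $\log n$.

The lower bounds are worst-case and use no complexity assumption.

| Attachment rule | Necessary | Sufficient |
|---|---|---|
| Order-preserving | | $s=0$, $r=1$, $p=O(\log n)$ |
| Nested, biaffine scores | $64^s rp=\Omega(n)$ | $r\ge6$, $p=O(n/(2^{s/2}r)+\log n)$ |
| Nested with agreement, any scores | $s+p=\Omega(n)$ | $s=0$, $r=6$, $p=O(n)$; or $s=4n$, $p=0$ |

Table 1: Memory $s$, rank $r$ and precision $p$ for argument identification with gold supertags, in the model of Section 2.

## 1 Introduction

Neural semantic parsers often fail on structures deeper than those seen in training (Kim and Linzen, 2020). Petit, Corro and Yvon (2023) obtained perfect accuracy on the PP and CP recursion tests of COGS with a simple pipeline. A BiLSTM predicts supertags, which list the substitution sites and roots of each word. An integer program balances their numbers, as required by the companionship principle. A maximum-weight matching then pairs sites with roots. The authors take this as evidence that local predictions, tied together by global constraints, suffice for compositional generalization.

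The recursive chains in COGS are easy for a matching. Their $k$-th site takes their $k$-th root, so by the rearrangement inequality the product of the two positions is a correct arc score. In this work, we determine what happens when dependencies are nested and must respect agreement.

The usual lower bounds for recurrent networks do not answer this question. They count the information that crosses the middle of the sentence, but the matching sees all arc scores at once. Indeed, we show that with exact arithmetic it parses our sentences without any encoder. The obstacle is the margin: unless the encoder has memory linear in the sentence length, the gold analysis of some sentence wins by at most an exponentially small fraction of the largest score.

Our contributions, in the model of Section 2, are the following:

- we give rank-6 scores that solve nested attachment with agreement, with no encoder and precision $O(n)$ (Theorem 1);
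- we prove that memory plus precision must be $\Omega(n)$ for every scoring function, even if no verb skips more than three nouns (Theorem 2);
- we determine the memory that biaffine scores need for nesting without agreement, up to a constant factor, in the range stated in Section 4 (Theorems 3 and 4).

**Notations.** Sentences have even length $n$, logarithms are in base 2, and $[k]=\{1,\dots,k\}$. The letter $i$ usually denotes the position of a noun and $j$ that of a verb.

## 2 Argument identification with gold supertags

### 2.1 A fragment with agreement

There are three nouns $N_1,N_2,N_3$, one for each value of a feature such as gender. There is a verb $V_F$ for each nonempty $F\subseteq\{1,2,3\}$, and it *agrees* with $N_f$ if $f\in F$. We write $V_{12}$ for $V_{\{1,2\}}$. Such verbs model forms shared by several feature values.

**Gold analysis.** Read a string from left to right. A noun is *pending* until a verb takes it. Each verb takes as its agent the nearest pending noun on its left that agrees with it, and *skips* the nearer pending nouns. The string is a *sentence* if every verb finds a noun and no noun remains.

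Our hard sentences have no verb that skips more than three nouns. This restriction defines a deterministic context-free language, which a shift-reduce parser analyzes by inspecting the top four items of its stack.

**Nested sentences.** With only $N=N_1$ and $V=V_1$, the sentences are the well-bracketed strings. For example, the agents in *the rat the cat the dog chased bit died* follow the pattern $NNNVVV$. The *depth* of such a sentence is the largest number of simultaneously pending nouns.

**Decoding.** Every noun has the supertag $⟦(\text{agent},+)⟧$ and every verb has $⟦(\text{agent},-)⟧$. We give these supertags to the parser. As in Petit et al. (2023), it computes a score $\mu(j,i)$ for every verb $j$ and noun $i$, and returns a perfect matching of maximum total score. Other labels would be decoded separately, so we omit them.

### 2.2 Encoders and scores

**Memory.** An *encoder with memory $s$* assigns a state $q_i(w)\in\{0,1\}^s$ to each position $i$ of each string $w$ of length $n$. We call $(w_i,q_i(w))$ the *signature* of position $i$. We require the following splicing property.

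> If $w$ and $w'$ have the same signature at $i$, then $w_1\cdots w_i\,w'_{i+1}\cdots w'_n$ has the signatures of $w$ up to position $i$ and those of $w'$ from position $i$ on.

Finite-precision BiLSTMs have this property (Appendix A).

**Lemma 1.** *Fix some positions, called anchors, and cut strings into segments immediately after each anchor. Suppose that all members of a family of strings have the same signatures at the anchors. If a string is assembled by copying each segment from some member, then on each segment it has the signatures of that member.*

*Proof.* Splice at the anchors from left to right. After each splice, the signatures to the right of the anchor are those of a member, so the next splice is allowed. Later splices do not change earlier signatures. ∎

**Scores.** The score $\mu(j,i)$ is an arbitrary real function of $i$, $j$ and the two signatures. This allows positional encodings, distance features and multilayer perceptrons. Scores are *biaffine of rank $r$* if
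$$\mu(j,i)=\langle u_j,v_i\rangle+\alpha_j+\beta_i,\qquad u_j,v_i\in\mathbb R^r,$$
where each of $u_j,v_i,\alpha_j,\beta_i$ depends only on its own position and signature. The encoder and the scoring function may depend on $n$.

**Precision.** A parser is *correct with precision $p\ge0$* on a sentence if the gold matching beats every other perfect matching by a positive amount that is at least $2^{-p}\max_{j,i}|\mu(j,i)|$. In particular, this holds if the gold matching is the unique optimum and the scores are $p$-bit fixed-point numbers.

## 3 Nesting with agreement

### 3.1 Either resource is enough

Let $\psi(\delta)=(2\delta-1)16^{-\delta}$ for integer $\delta$. Then
$$\psi(\delta)<0\ \text{ for }\delta\le0,\qquad 0<\psi(\delta+1)\le\tfrac3{16}\psi(\delta)\ \text{ for }\delta\ge1. \tag{1}$$
The matrix with entries $\psi(j-i)$ has rank at most 2, since
$$\psi(j-i)=(2j-1)16^{-j}\cdot16^i-16^{-j}\cdot2i\,16^i .$$

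**Theorem 1.** *All sentences of length $n$ can be parsed correctly with memory $0$, biaffine scores of rank $6$ and precision $O(n)$. They can also be parsed correctly with memory $4n$ and precision $0$.*

*Proof.* Let $\mu(j,i)=\psi(j-i)$ if the two words agree, and $\mu(j,i)=0$ otherwise. Summing over the three values shows that the rank is at most 6.

Let $\pi$ be a perfect matching other than the gold one. Consider a non-gold arc $(j,i)$ of $\pi$ with positive score, so that $i<j$ and the words agree. In the gold analysis, either an earlier verb took $i$, or $j$ took a nearer noun. Hence a strictly shorter gold arc shares an endpoint with $(j,i)$, and this arc is missing from $\pi$. Charge the score of $(j,i)$ to it.

A missing gold arc receives at most two charges, each at most $3/16$ of its own positive score. Thus $\pi$ scores strictly less than the gold matching. The numbers $16^n\mu(j,i)$ are integers of absolute value at most $2n\,16^{2n}$, which gives precision $O(n)$.

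For the second claim, let every state contain the whole string, at four bits per word. Give score 1 to gold arcs and 0 to all others. ∎

### 3.2 Three sentences that the encoder confuses

We build three sentences that differ only in a central part. The encoder cannot see this difference from outside the center, but it changes attachments throughout the sentence.

**A switch.** Fix distinct values $f,g$, an integer $\ell$, and sets $I,J\subseteq[\ell]$. The string $G_{f,g}(I,J)$ has a noun half and a verb half.

- Read from right to left, the noun half consists of $\ell$ pairs followed by one more $N_f$. In this reading order, pair $t$ is $(N_f,N_g)$ if $t\in I$, and $(N_g,N_f)$ otherwise.
- Read from left to right, the verb half consists of $\ell$ pairs. Pair $t$ is $(V_{fg},V_f)$ if $t\in J$, and $(V_g,V_f)$ otherwise.

**Lemma 2.** *In any context, the verbs of $G_{f,g}(I,J)$ take nouns of this same string, and each skips at most two. One of its nouns remains pending. It has value $f$ if $I\cap J=\emptyset$, and value $g$ otherwise.*

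*Proof.* Let $f_t,g_t$ be the nouns of pair $t$, and let $f_{\ell+1}$ be the extra noun. Before the first index in $I\cap J$, verb pair $t$ takes $g_t$ and then $f_t$. If there is no such index, $f_{\ell+1}$ remains.

At the first $t\in I\cap J$, the verb $V_{fg}$ takes $f_t$, and $V_f$ takes $f_{t+1}$. At every later index $t'$, the nearest pending noun is $g_{t'-1}$. The first verb of the pair takes it, and the second takes $f_{t'+1}$. In the end $g_\ell$ remains. In all cases a verb skips at most two nouns. ∎

**The center.** The center is a string of the form
$$G_{1,3}\;G_{1,3}\;G_{2,1}\;G_{2,3}\;V_2 .$$
We use three settings of its four switches.

| Sentence | Values left by the switches | Values left after $V_2$ |
|---|---|---|
| $w^1$ | $1,1,1,2$ | $1,1,1$ |
| $w^2$ | $1,3,2,2$ | $1,3,2$ |
| $w^3$ | $3,3,2,3$ | $3,3,3$ |

**The outer words.** Let $h_k=1$ for odd $k$ and $h_k=3$ for even $k$. To the left of the center, reading from right to left, place $m$ blocks of nouns
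$$A_1,B_1,C_1,D_1,E_1,\ \dots,\ A_m,B_m,C_m,D_m,E_m .$$
Here $A_k,B_k$ have value 2 and $C_k,D_k,E_k$ have value $h_k$.

To the right of the center, place $m$ blocks of verbs. Block $k$ is $V_2\,V_{h2}\,V_h\,V_h\,V_{h2}$ with $h=h_k$. Follow them with three copies of $V_{123}$. We call the words of the blocks and these three verbs *outer*. Finally, pad to length $n$ with copies of $N_1V_1$.

| Row | Verb | Noun taken in $w^h$ | in $w^2$ | in $w^{4-h}$ |
|---|---|---|---|---|
| 1 | $V_2$ | $A_k$ | $B_{k-1}$ | $A_k$ |
| 2 | $V_{h2}$ | $C_{k-2}$ | $E_{k-2}$ | $B_k$ |
| 3 | $V_h$ | $D_{k-2}$ | $C_k$ | $C_k$ |
| 4 | $V_h$ | $E_{k-2}$ | $D_k$ | $D_k$ |
| 5 | $V_{h2}$ | $B_k$ | $A_k$ | $E_k$ |

Table 2: Gold attachments of verb block $k$, where $h=h_k$. Indices below 1 refer to nouns left by the center.

Table 2 follows by induction on $k$. Just before verb block $k$, the pending nouns nearer than $A_k$ are:

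- $C_{k-2},D_{k-2},E_{k-2}$ in $w^h$;
- $E_{k-2},E_{k-1},B_{k-1}$ in $w^2$;
- $C_{k-1},D_{k-1},E_{k-1}$ in $w^{4-h}$.

The center establishes this for $k=1$. Applying the attachment rule five times gives the table and the same statement for $k+1$. The three verbs $V_{123}$ take the last three nouns. Thus all three strings are sentences, and no verb skips more than three nouns. Every outer noun is taken by an outer verb.

**Lemma 3.** *Consider any encoder with memory $s$, and suppose that $n\ge10m+144s+88$. The switches can be chosen so that every outer word has the same signature in $w^1$, $w^2$ and $w^3$.*

*Proof.* Set $\ell=9s+5$. The length before padding is $10m+3+4(4\ell+1)+1=10m+144s+88$.

Consider the $2^{4\ell}$ strings in which the $t$-th switch has arguments $(I_t,[\ell]\setminus I_t)$. Use nine anchors: the noun $A_1$ and the last position of each half of each switch. The word at an anchor is fixed, except for two possibilities at the end of each noun half. The anchor signatures therefore divide these strings into at most $2^{9s+4}=2^{\ell-1}$ classes.

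Some class has more than $2^{3\ell}$ members, so none of $I_1,\dots,I_4$ is constant on it. For a given switch, let $I\ne I'$ be two sets occurring in this class. The arguments $(I,[\ell]\setminus I)$ are disjoint. At least one of the pairs $(I,[\ell]\setminus I')$ and $(I',[\ell]\setminus I)$ intersects.

By copying halves from members of the class, we can thus give each switch either outcome, independently of the others. Copy the first and last segments from one fixed member and apply Lemma 1. ∎

### 3.3 The lower bound

**Theorem 2.** *Suppose that a parser with memory $s$ and any scoring function is correct with precision $p$ on all sentences of length $n$ in which no verb skips more than three nouns. Then*
$$n\le144\,s+110\,(p+\log n)+600 .$$

*Proof.* Let $\tau=\lfloor(n-144s-158)/110\rfloor$. If $\tau<0$, the bound holds. Otherwise, take the three sentences of Lemma 3 with $m=11\tau+7$.

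Scores between outer words are the same in all three sentences. Let $W$ be their largest absolute value. We have $W>0$, since otherwise two gold arcs between outer words could exchange their nouns at no cost. In each sentence, the gold matching wins by at least $2^{-p}W$. Put $\eta=2^{-p}W/n$.

**Prices.** Fix a sentence $w^h$ and add $\eta$ to every non-gold score. The gold matching remains optimal. By duality for the assignment problem, there are noun prices $\phi^h$ such that, whenever $j$ takes $i$ in $w^h$ and $i'\ne i$,
$$\mu(j,i)-\phi^h(i)\ \ge\ \mu(j,i')-\phi^h(i')+\eta. \tag{2}$$
Every outer noun is taken by an outer verb, so (2) shows that the prices of two outer nouns differ by at most $2W$. After adding a constant, these prices lie in $[0,2W]$.

Suppose that an outer verb takes an outer noun $i$ in $w^h$ and a different outer noun $i'$ in $w^{h'}$. Adding the two instances of (2) cancels the scores:
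$$(\phi^h-\phi^{h'})(i)+2\eta\ \le\ (\phi^h-\phi^{h'})(i'). \tag{3}$$

**Three chains of inequalities.** For a noun $v$ in block $k$, define
$$x(v)=\phi^{h_k}(v)-\phi^2(v),\qquad y(v)=\phi^{4-h_k}(v)-\phi^2(v),\qquad z(v)=x(v)-y(v).$$
Note that $h_{k-1}=4-h_k$ and $h_{k-2}=h_k$. For $3\le k\le m$, applying (3) to Table 2 gives the following inequalities, each with a gap of at least $2\eta$.

| Row | $w^h$ and $w^2$ | $w^{4-h}$ and $w^2$ | $w^h$ and $w^{4-h}$ |
|---|---|---|---|
| 1 | $x(A_k)<y(B_{k-1})$ | $y(A_k)<x(B_{k-1})$ | |
| 2 | $x(C_{k-2})<x(E_{k-2})$ | $y(B_k)<y(E_{k-2})$ | $z(C_{k-2})<z(B_k)$ |
| 3 | $x(D_{k-2})<x(C_k)$ | | $z(D_{k-2})<z(C_k)$ |
| 4 | $x(E_{k-2})<x(D_k)$ | | $z(E_{k-2})<z(D_k)$ |
| 5 | $x(B_k)<x(A_k)$ | $y(E_k)<y(A_k)$ | $z(B_k)<z(E_k)$ |

They form three chains:
$$x(E_k)<x(D_{k+2})<x(C_{k+4})<x(E_{k+4}), \tag{4}$$
$$y(E_{k+4})<y(A_{k+4})<x(B_{k+3})<x(A_{k+3})<y(B_{k+2})<y(E_k), \tag{5}$$
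$$z(E_{k-6})<z(D_{k-4})<z(C_{k-2})<z(B_k)<z(E_k). \tag{6}$$
Parts of chain (5), at shifted indices, give
$$y(E_{k+1})<x(B_k)<y(E_{k-3}),\qquad y(E_{k+2})<y(B_k)<y(E_{k-2}).$$
Since $z(B_k)=x(B_k)-y(B_k)$, combining these with (6) yields
$$z(E_{k-6})<y(E_{k-3})-y(E_{k+2}),\qquad z(E_k)>y(E_{k+1})-y(E_{k-2}). \tag{7}$$

**Exponential growth.** For $1\le k\le m-5$, let
$$X_k=\sum_{t=0}^3x(E_{k+t}),\qquad Y_k=\sum_{t=0}^3y(E_{k+t}),\qquad Z_k=X_k-Y_k .$$
All statements below concern sums with indices in this range. They then use only verb blocks between $3$ and $m$.

By (4), $X_k$ increases, and by (5), $Y_k$ decreases. Hence $Z_{k+1}\ge Z_k+2\eta$, and $Y_k-Y_l\le Z_l-Z_k$ for $k<l$. Summing (7) over four consecutive indices gives
$$Z_{k-6}<Y_{k-3}-Y_{k+2}\le Z_{k+2}-Z_{k-3}\le Z_{k+2}-Z_{k-6},$$
$$Z_{k+1}>Z_k>Y_{k+1}-Y_{k-2}\ge Z_{k-2}-Z_{k+1}.$$
After shifting indices, these become
$$Z_{k+8}>2Z_k\qquad\text{and}\qquad Z_k<2Z_{k+3}. \tag{8}$$

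Because $Z_{3\tau+2}-Z_{3\tau+1}\ge2\eta$, at least one of two cases occurs.

- If $Z_{3\tau+2}\ge\eta$, the first inequality of (8), applied $\tau$ times, gives $Z_{11\tau+2}\ge2^\tau\eta$.
- If $Z_{3\tau+1}\le-\eta$, the second, applied $\tau$ times, gives $Z_1\le-2^\tau\eta$.

But $|Z_k|\le8W$ for all $k$. Therefore $\tau\le p+\log n+3$. Substituting this into $n<110(\tau+1)+144s+158$ proves the theorem. ∎

**Consequence for BiLSTMs.** Consider a BiLSTM with $d$ hidden units in total, whose states and arc scores are $b$-bit fixed-point numbers. Then $s=2db$ and we may take $p=b$. To make the gold matching the unique optimum on all these sentences, it needs $db=\Omega(n)$. Up to a constant factor, this is the memory needed to store the entire sentence at every position.

**Masks and finer labels.** One could forbid arcs that have the wrong direction or violate agreement. For fixed-point scores, a large finite penalty simulates such a mask with $O(\log n)$ extra bits. The bound $s+p=\Omega(n)$ therefore still holds.

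One could also split *agent* into three labels, one per value, and let the supertagger choose. In an odd block, the second and fifth verbs take values $(1,2)$ in $w^1$ and $(2,1)$ in $w^3$. Exchanging their supertags preserves the companionship principle. If supertag weights depend on positions and signatures, they coincide at these verbs in the two sentences. The gold tagging then cannot be the unique optimum in both, at any precision, once $n\ge144s+158$.

## 4 Nesting without agreement

With a single value, a small amount of memory is enough. For biaffine scores of low rank and precision, it is also necessary.

**Theorem 3.** *Let $r,p\ge1$. Suppose that a parser with memory $s$ and biaffine scores of rank $r$ is correct with precision $p$ on all nested sentences of length $n$ and depth at most $12\cdot8^s$. Then $n\le200\cdot64^s\,rp$.*

*Proof.* Put $H=2\cdot8^s$. For $x,y\in\{0,\dots,H-1\}$, define a block of length $4H+2$:
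$$U(x,y)=N\cdot N^{2x}(NV)^{H-x}\cdot(NV)^{H-y}V^{2y}\cdot V .$$
Call the number of nouns minus the number of verbs read so far the *height*. The block changes the height by $2(x-y)$. Strictly inside the block, the height exceeds the smaller of its initial and final values.

**Hidden changes of height.** Let $M=\lfloor n/(4H+2)\rfloor$. We may assume $M\ge1$. Consider the strings $U(x_1,x_1)\cdots U(x_M,x_M)$, padded with copies of $NV$. Take positions $1$, $2H+1$ and $4H+2$ of each block as anchors. The words at these positions are fixed. Some class of strings with equal anchor signatures thus has at least $H^M/8^{sM}=2^M$ members.

Let $S_t$ be the set of values of $x_t$ in this class. Then $\prod_t|S_t|\ge2^M$, so $\sum_t(|S_t|-1)\ge M$ by the AM–GM inequality. Each $S_t$ has at least $|S_t|-1$ distinct positive differences, all below $H$. Some $\delta\in[H-1]$ is therefore a difference in $T\ge M/H$ of the sets. Call the corresponding blocks *movable*.

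By Lemma 1, each movable block can independently change the height by $-2\delta$, $0$ or $2\delta$, without changing any anchor signature. We let the other blocks change it by 0. Take any sequence $\rho_0,\dots,\rho_T\in\{0,1,2\}$ with $\rho_0=\rho_T=0$ and steps of size at most 1. We obtain a sentence whose height after the $k$-th movable block is $2\delta\rho_k$. Its depth is at most $4\delta+2H\le12\cdot8^s$.

Let $i_k$ be the first noun of movable block $k+1$, and let $j_l$ be the last verb of movable block $l$. If $k<l$, $\rho_k=\rho_l$, and all intermediate $\rho$ are larger, then $j_l$ takes $i_k$.

**Two kinds of sentences.** We will show that $T\le9rp$, so assume $T\ge2$. The scores $\mu(j_l,i_k)$ are the same in all our sentences. Let $W$ be their largest absolute value and put $\gamma=2^{-p}W$. Define
$$g_l(k)=\mu(j_l,i_k)-\mu(j_T,i_k).$$

First let $1\le k<l<T$. Choose $\rho=0$ before $k$, $\rho_k=1$, $\rho=2$ strictly between $k$ and $l$, and $\rho=1$ from $l$ to $T-1$. The arcs $(j_T,i_{k-1})$ and $(j_l,i_k)$ are gold. Exchanging their nouns shows that $g_l(k)-g_l(k-1)\ge\gamma$.

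Next let $1\le l<T$. Choose $\rho_0=\rho_l=\rho_T=0$ and $\rho=1$ elsewhere. The arcs $(j_l,i_0)$ and $(j_T,i_l)$ are gold, so $g_l(0)-g_l(l)\ge\gamma$. This difference is also strictly positive, so $W>0$.

For $k,l\in[T-1]$, put $\Delta_{kl}=g_l(k)-g_l(k-1)$. This matrix has rank at most $r$, since the biases cancel. Its entries have absolute value at most $4W$. The inequalities above give $\Delta_{kl}\ge\gamma$ for $k<l$, and
$$-\Delta_{ll}\ \ge\ \gamma+\sum_{k<l}\Delta_{kl}. \tag{9}$$
In particular, $(T-1)\gamma\le4W$.

**Packing.** Consider the $2^{T-1}$ sums of subsets of rows of $\Delta$. For two distinct subsets, let $l$ be the largest index in their symmetric difference. By (9), the two sums differ by at least $\gamma$ in coordinate $l$.

All these sums lie in a subspace of dimension at most $r$ and have maximum norm at most $4W(T-1)\le16W^2/\gamma$. Comparing volumes of balls in this subspace gives
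$$2^{T-1}\le(1+32\cdot4^p)^r\le 2^{8rp} .$$
Thus $T\le9rp$, and
$$n<(4H+2)(HT+1)\le50H^2rp=200\cdot64^s\,rp. \qquad∎$$

**Theorem 4.** *For all $s\ge0$ and $r\ge6$, some parser with memory $s$ and biaffine scores of rank $r$ is correct on all nested sentences of length $n$ with precision $O(n/(2^{s/2}r)+\log n)$.*

*Proof.* Cut the sentence into chunks of $L=2^{\lfloor s/2\rfloor}$ words. We may assume $L\le2n$ by using less memory. Call a word *local* if its gold partner is in the same chunk.

**The encoder.** A forward counter starts at 0 in each chunk. It increases after a noun and decreases after a verb, unless it is already 0. A backward counter does the same with nouns and verbs exchanged. The state of a word holds both counters just before they read it, which takes $2\log L\le s$ bits. A verb is local exactly when its forward counter is positive. A noun is local exactly when its backward counter is positive.

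Give a local noun the key (chunk, forward counter, position). Give a local verb the same key with its counter reduced by 1. Encode keys as integers $\kappa\le n^{O(1)}$ in lexicographic order. Gold partners share the first two components, and arcs that share these components span disjoint intervals. Hence the gold matching pairs local words in the order of their keys.

**The scores.** Let $\chi(i)$ be the chunk of position $i$. Divide the chunks into at most $R=\lfloor(r-3)/3\rfloor$ groups of at most $\lambda=\lceil\lceil n/L\rceil/R\rceil$ consecutive chunks. Define five integer scores, each equal to 0 outside the stated case:

1. $1$, if both words are local;
2. $\kappa(i)\kappa(j)$, if both are local;
3. $16^\lambda\psi(\chi(j)-\chi(i))$, if both are nonlocal and in the same group;
4. $-1$, if both are nonlocal and the noun is in a later group;
5. $-ij$, if both are nonlocal.

Their ranks are at most $1,1,2R,R,1$, for a total of at most $r$. Their absolute values are bounded by an integer $Q=n^{O(1)}2^{O(\lambda)}$. Multiply the $t$-th score by $(nQ+1)^{5-t}$ and add them. The decoder then optimizes the five totals lexicographically, using integer scores of $O(\lambda+\log n)$ bits.

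**Correctness.** The first score forces local words to match local words. The second selects their gold matching, by the rearrangement inequality. It remains to treat the nonlocal words.

Fix a perfect matching of these words. For chunks $u<v$ in one group, compare its number of arcs from verbs in $v$ to nouns in $u$ with the gold number. Call a positive difference an *excess* and the size of a negative difference a *deficit*.

Gold arcs do not cross. So either all nonlocal nouns of $u$ have their gold partners in chunks $u+1,\dots,v$, or all nonlocal verbs of $v$ have theirs in chunks $u,\dots,v-1$. In the first case, the excess at $(u,v)$ is at most the total deficit at the pairs $(u,v')$ with $u<v'<v$. The second case is symmetric.

By (1), $\sum_{\delta'>\delta}\psi(\delta')\le\frac3{13}\psi(\delta)$ for $\delta\ge1$. The total excess, weighted by $\psi$, is therefore at most $\frac6{13}$ of the total weighted deficit. Arcs within a group with $\chi(j)\le\chi(i)$ have negative scores. It follows that the gold matching maximizes the third score, and that no maximizer uses such an arc.

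After the fourth score, the gold matching is still optimal and every remaining matching has $i<j$ on all arcs. Among all matchings with this property, uncrossing two arcs strictly increases the fifth score. The only one without crossings is the gold matching. ∎

Together, the two theorems give an absolute constant $C$ with the following property. If $r\ge6$, $p\ge C\log n$ and $rp\le n/C$, then the least sufficient memory is
$$s=\Theta\!\left(\log\frac{n}{rp}\right).$$
When one chunk covers the sentence, the second score alone is correct. Rank 1 thus suffices with logarithmic memory and precision. The fifth score alone is also correct, with no encoder, if arcs with $i>j$ are masked. Giving supertags a direction therefore removes the obstacle of Theorem 3, though not that of Theorem 2.

## 5 Related work

**Structural generalization.** Supertagging goes back to Bangalore and Joshi (1999). The pipeline studied here is that of Petit et al. (2023), with the biaffine scores of Dozat and Manning (2017). Their hardness theorem concerns the running time of the supertagging step. Ours concern what the matching step can represent after supertagging has succeeded. SLOG (Li et al., 2023) extends COGS with further structures, including center embedding. Wei (2026) studies limits of Transformers on structural generalization under the assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$.

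**Memory and precision.** Hewitt et al. (2020) give tight memory bounds for recurrent generation of bounded-depth brackets. Yao et al. (2021) show that hard-attention Transformers need logarithmic precision to recognize them. Chakrabarti et al. (2026) prove precision thresholds for one-layer Transformers, and Li and Risteski (2021) prove limitations of constituency parsers with restricted context. None of these models has a matching decoder, and we know of no earlier memory–precision lower bound for one. Our splicing and switch arguments adapt crossing sequences (Hennie, 1965) and the fooling set for disjointness (Kushilevitz and Nisan, 1997). The counters in Theorem 4 follow the view of LSTMs in Weiss et al. (2018).

**Weights in combinatorial optimization.** Rapidly decaying weights are a standard way to turn a greedy matching into an optimal one; see Echenique et al. (2024) for the connection with stable matching. That concave costs prevent crossings is also classical (McCann, 1999). Our prices are those of the assignment game (Shapley and Shubik, 1971). The closest analogue of the growth argument in Theorem 2 is due to Bernstein et al. (2024), who show that preserving shortest paths can force exponentially different edge weights. Here three matchings force the growth, and they arise from one attachment rule on sentences that the encoder confuses. The packing step of Theorem 3 is related to the eluder dimension of linear functions (Russo and Van Roy, 2013).

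## 6 Conclusion

Matching handles the order-preserving recursion of COGS with no encoder. With biaffine scores of low rank and logarithmic precision, nesting can be handled with logarithmic memory. Adding three agreement values forces memory plus precision to be linear in the sentence length, for every scoring function and every encoder with the splicing property. This bound is tight, and it holds on sentences that a shift-reduce parser handles with four stack items in view.

## Limitations

Our results are worst-case bounds for an artificial fragment, and the hard sentences depend on the encoder. The constants are too large to constrain the trained model of Petit et al. (2023) at the sentence lengths of COGS. Encoders with global attention need not have the splicing property. We do not count ties as correct predictions.

Precision here measures relative margin, not storage. A floating-point format whose exponent range grows linearly with $n$ can store the scores of Theorem 1 compactly, although their margin remains exponentially small. We leave open whether Theorem 2 holds with two agreement values, and the exact base of the exponential in Section 4.

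## A Encoders with the splicing property

For a stacked BiLSTM, let $q_i$ contain the hidden and cell vectors at position $i$, for all layers and both directions. The network equations, including rounding, determine these vectors uniquely. Each equation involves at most two adjacent positions.

Suppose that two strings have the same signature at $i$, and splice their state sequences there. Every equation involves only positions at most $i$, or only positions at least $i$. It therefore still holds. By uniqueness, the spliced sequence is the state sequence of the spliced string.

The same argument covers other bidirectional recurrent networks, position-dependent transitions and the counters of Theorem 4. An encoder that reads a window of $k$ words is covered by storing the window as its state, with $s=O(k)$.
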